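\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\KL}{K_{\mathrm L}}
\newcommand{\KM}{K_{\mathrm M}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{The Number of Laplace Solves Needed for\\ High-Contrast Diffusion Problems on Uniform Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
This paper determines, up to logarithmic factors, how many constant-coefficient solves a high-contrast diffusion problem requires. The setting is the Dirichlet problem in the unit square or cube ($d=2,3$) with a scalar coefficient $1\le\sigma\le\kappa$, discretized by linear finite elements on a uniform dyadic grid of size $h$. A method may combine an inexact black-box Laplace solver with nearest-neighbor exchanges, inner products, and continuous nodal operations that depend on $\sigma$ in any way. Its set-up cost is not counted. For every $\sigma$ and every tolerance $\delta\le h^2/(50\sqrt\kappa)$, the least number of steps is shown to be $\rho^{1/d}$, where $\rho$ is a count of local eigenvalues that measures the number of parallel conducting channels. The worst case over $\sigma$, for any $\delta\le1/3$, is $\min\{\sqrt\kappa,h^{-1}\}^{(d-1)/d}$. Both statements hold up to logarithms of $\kappa$, $h$, $\delta$ and the accuracy of the solver. In this sense the classical bound $\kappa^{1/2}$ can be lowered to $\kappa^{1/4}$ in two dimensions and to $\kappa^{1/3}$ in three, and no further. The same results hold for local multilevel methods on the dyadic grids. In particular, no geometric V-cycle with bounded stencils is robust for closely spaced square or cubic inclusions, however its components are adapted to the coefficient.
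\end{abstract}

\section{Introduction}

We study iterative methods for the diffusion problem
\begin{equation}\label{E:pde}
-\nabla\cdot[\sigma(x)\nabla u]=f\quad\mbox{in }\Omega=(0,1)^d,\qquad u=0\quad\mbox{on }\Gamma=\partial\Omega,
\end{equation}
where $d\in\{2,3\}$, $1\le\sigma\le\kappa$, and the contrast $\kappa$ is large. Linear finite elements on a uniform grid of size $h=2^{-J}$ lead to a system
\begin{equation}\label{E:sys}
\A_\sigma u=f .
\end{equation}
Very efficient solvers exist for the matrix $\A$ that corresponds to $\sigma\equiv1$, and it is attractive to solve \eqref{E:sys} by calling one of them a few times. The conjugate gradient method preconditioned by $\A$ needs $O(\sqrt\kappa)$ calls per digit. Gorb, Kramarenko and Kuznetsov \cite{GKrK}, see also \cite{GKuK}, showed that a reformulation can do far better. For highly conducting inclusions whose distances are comparable to their sizes, they pass to a saddle point system. It is solved in a number of iterations independent of $\kappa$, $h$ and the number of inclusions, and the only matrix to be inverted, approximately, is $\A$.

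This raises two questions. Can some other reformulation dispense with the assumption on the distances? And for a given coefficient, how many Laplace solves does the best reformulation need? Our goal is to answer both.

We admit every method whose steps consist of one call to a Laplace solver of relative accuracy $\eta\in(0,1/2]$, one exchange between neighboring nodes, one global sum, and continuous operations at the nodes. The nodal operations may be nonlinear, may use any number of auxiliary variables, and may be designed, free of charge, with full knowledge of $\sigma$. Let $\KL$ be the least number of steps that solves \eqref{E:sys} for all $f$ with relative energy error $\delta$. Let $\KM$ be the analogous number for local multilevel methods on the dyadic grids. Precise definitions are given in Section \ref{S:form}.

The answer is expressed through the \emph{channel number} $\rho=\rho(\sigma)$. It is the largest dimension of a space of local solutions in a cube that keep a fixed fraction of their energy in the central subcube. For every $\sigma$ and every $\delta\le h^2/(50\sqrt\kappa)$, Theorems \ref{T:lower} and \ref{T:upper} give
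\begin{equation}\label{E:main}
\frac{c\,\rho^{1/d}}{\log(1/\eta)}\le \KL\le C\rho^{1/d}\log^5\frac1\delta,
\qquad
c\,\rho^{1/d}\le \KM\le C\rho^{1/d}\log^3\frac1\delta ,
\end{equation}
with absolute constants. No assumption on the geometry is made. Thus polylogarithmically many Laplace solves suffice if and only if $\rho$ is polylogarithmic. We then estimate $\rho$ and obtain the following, up to powers of $\log(\kappa/(h\delta))$ and $\log(1/\eta)$, for all $\delta\le1/3$.
\begin{itemize}
\item The worst case of $\KL$ and $\KM$ over all coefficients is $\min\{\sqrt\kappa,h^{-1}\}^{(d-1)/d}$ (Theorem \ref{T:worst}). The optimal exponent of the contrast is therefore $1/4$ for $d=2$ and $1/3$ for $d=3$.
\item Certain arrays of equal square or cubic inclusions, with side-to-gap ratio about $a$ and contrast $\kappa\ge a$, require $a^{(d-1)/(2d)}$ steps (Theorem \ref{T:dense}). Hence no reformulation in our class removes the separation assumption of \cite{GKrK}.
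\item For equal balls in three dimensions, polylogarithmically many steps suffice for all conductivities and all gaps of at least one mesh size (Remark \ref{R:balls}).
\end{itemize}

The use of constant-coefficient solvers for \eqref{E:pde} goes back at least to \cite{CG}, and it underlies the Fourier methods of computational homogenization \cite{EM,Lad}. As far as we know, for general coefficients no method of this kind was known to improve on the exponent $1/2$, and no lower bound covered all reformulations. Multigrid methods with operator-dependent interpolation were introduced for discontinuous coefficients in \cite{ABDP}. It is well understood that a robust coarse space should represent each conducting channel \cite{GE}. The bounds \eqref{E:main} give the exact price of the channels for a class that is not restricted to Galerkin or even linear methods. Solvers that build a hierarchy of graphs from $\sigma$ lie outside both classes, and they achieve linear or nearly linear work \cite{KM,JS}.

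Several tools come from other areas. The fourth root of the number of pixels is known as the time for labeling components on a pyramid computer \cite{MS}, and the balance between speed and bandwidth found there is also behind our exponent. The moving cut in Section \ref{S:lower} is a device of distributed computing \cite{DS}, which underlies the lower bounds for distributed Laplacian solvers in \cite{For,Ana}. Those results concern the worst weights on a given communication network, whereas \eqref{E:main} concerns each coefficient separately and counts Laplace solves. The use of Borsuk's theorem follows \cite{DHM}. The local eigenvalue problem is that of \cite{BL}; see \cite{HMP} for recent work on it. The compression of $\A_\sigma^{-1}$ follows \cite{BH,Bo}, and the trace argument in Section \ref{S:eig} is adapted from \cite{LW}.

Section \ref{S:form} defines the two classes of methods and the channel number. Section \ref{S:lower} proves the estimates from below, and Section \ref{S:upper} constructs methods that attain them up to logarithms. Section \ref{S:eig} bounds the channel number, Section \ref{S:model} treats model problems, and Section \ref{S:concl} contains the conclusions.

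\section{Problem Formulation}\label{S:form}

\subsection{Discretization}

Let $n=1/h=2^J\ge4$. We measure lengths in units of $h$, so that the set of interior nodes is $\N=\{1,\dots,n-1\}^d$. Vectors in $\mathbb R^\N$ are extended by zero to $\mathbb Z^d$, and $\sigma$ is extended by one. Distances are taken in the maximum norm, and $\|\cdot\|$ is the Euclidean norm. The letters $c,C$ denote positive absolute constants, unless stated otherwise.

Each grid cell is split into $d!$ simplices in the standard (Kuhn) way. On each simplex, a partial derivative of a linear function is its difference along an edge parallel to the corresponding axis. With $\partial_iu(x)=u(x+e_i)-u(x)$, this gives
\[
(\A_\sigma u,u)=E(u):=E_{\mathbb Z^d}(u),\qquad
E_X(u):=\sum_{x\in X}\sum_{i=1}^d w_i(x)\,|\partial_iu(x)|^2 ,
\]
where $w_i(x)\in[1,\kappa]$ is the mean of $\sigma$ over the simplices that contain the edge $[x,x+e_i]$. The same symbol $E_X$ denotes the associated bilinear form. The matrix $\A$ has $w_i\equiv1$, and
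\begin{equation}\label{E:equiv}
n^{-2}\I\le\A\le\A_\sigma\le4d\kappa\,\I .
\end{equation}
A \emph{cube} of side $\ell$ is a set $Q=z+\{0,\dots,\ell-1\}^d$ with $z\in\mathbb Z^d$. We write $Q_r$ for the set of lattice points within distance $r$ of $Q$, and $Q^*=Q_\ell$.

\subsection{Two classes of iterative methods}

\paragraph{Laplace methods.}
Let $0<\eta\le1/2$. A symmetric matrix $\HH$ is an \emph{$\eta$-solver} if
\[
(1-\eta)\A^{-1}\le\HH\le(1+\eta)\A^{-1}.
\]
Every node $x\in\N$ keeps a list of real numbers, which initially consists of $f(x)$. In one \emph{step}, every node evaluates a continuous function of its list. This produces a vector $g\in\mathbb R^\N$. The node $x$ then appends to its list
\[
(\HH g)(x),\qquad g(x\pm e_i)\quad(1\le i\le d),\qquad \sum_{y\in\N}g(y).
\]
After $k$ steps every node evaluates one more function of its list, not necessarily continuous, and obtains the output $\tilde u(x)$. All these functions may depend on the node, on the step and on the whole coefficient $\sigma$, but not on $f$ or $\HH$. The method has \emph{tolerance} $\delta$ if
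\begin{equation}\label{E:tol}
E(\tilde u-u)\le\delta^2E(u),\qquad u=\A_\sigma^{-1}f,
\end{equation}
for every $f$ and every $\eta$-solver. We denote by $\KL=\KL(\sigma,\delta,\eta)$ the least $k\ge1$ for which such a method exists.

\paragraph{Multilevel methods.}
The \emph{vertices} of level $j\in\{0,\dots,J\}$ are the pairs $(j,y)$ with $y\in2^j\mathbb Z^d\cap[0,n]^d$. Each vertex keeps a list. Initially the list of $(0,x)$, $x\in\N$, consists of $f(x)$, and the other lists are empty. In a \emph{pass} on level $j$, every vertex of that level evaluates a continuous function of its list. The resulting number is appended to the lists of all vertices of levels $j-1$, $j$, $j+1$ within distance $2^{j+1}$.

A multilevel method of \emph{length} $k$ is a fixed sequence of passes, in any order, with at most $k$ passes on each level. Its output $\tilde u(x)$ is an arbitrary function of the final list of $(0,x)$. Again everything may depend on $\sigma$. We denote by $\KM=\KM(\sigma,\delta)$ the least length $k\ge1$ for which \eqref{E:tol} can be achieved for all $f$.

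\begin{remark}\label{R:class}
Consider $k$ iterations of the conjugate gradient or Lanczos method with a fixed linear preconditioner. They can be carried out by generating the power basis of the Krylov space, computing $O(k)$ inner products, and leaving all divisions to the output function. So these methods fit the definitions whenever the matrix and the preconditioner do. This covers the diagonally scaled Laplace preconditioners of \cite{CG,Lad}, with Dirichlet conditions. It also covers the three iterations of \cite{GKrK} started from zero, with a linear inner solver in the Uzawa case. Indeed, their second preconditioning block only undoes a multiplication by the stiffness matrix of the inclusions, up to constants that do not affect $u$.

A V-cycle on the dyadic grids has length $O(1)$ if it has bounded stencils, boundedly many unknowns per coarse node, and boundedly many Jacobi or colored Gauss--Seidel sweeps. Its interpolation, coarse matrices and smoothers may depend on $\sigma$ in any way. Line relaxation and algebraic coarsening are not covered.
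\end{remark}

\subsection{Local eigenvalue problems and the channel number}

For $X\subset\mathbb Z^d$, define the space of local solutions
\[
Z(X)=\{u\in\mathbb R^\N:\ (\A_\sigma u)(x)=0\ \mbox{ for all }x\in X\cap\N\}.
\]
For a cube $Q$, let $\rho(Q)$ be the number of positive eigenvalues of the quadratic form $E_Q-\frac1{54}E_{Q^*}$ on $Z(Q^*)$. Thus $Z(Q^*)$ has a subspace of dimension $\rho(Q)$ whose nonzero elements satisfy
\begin{equation}\label{E:pos}
E_Q(u)>\tfrac1{54}E_{Q^*}(u),
\end{equation}
and a subspace of codimension $\rho(Q)$ on which
\begin{equation}\label{E:neg}
E_Q(u)\le\tfrac1{54}E_{Q^*}(u).
\end{equation}
The threshold is chosen so that $3^d/54\le1/2$. The \emph{channel number} of $\sigma$ is
\[
\rho=\max\bigl\{1,\ \max_Q\rho(Q)\bigr\}.
\]
The name is explained by Section \ref{S:model}, where each conducting bar that crosses $Q^*$ through $Q$ contributes one eigenvalue.

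\section{Estimates from Below}\label{S:lower}

\subsection{Reduction to multilevel methods}

Let $\mathbf P_j$ be piecewise linear interpolation from the interior nodes of level $j$ to $\N$. The BPX preconditioner $\HH_0=\sum_{j=0}^{J-1}2^{j(2-d)}\mathbf P_j\mathbf P_j^T$ satisfies $c_1\A^{-1}\le\HH_0\le c_2\A^{-1}$ with positive constants independent of $J$, see \cite{BPX,Zh}. Hence $t=O(\log(1/\eta))$ Richardson iterations define an $\eta$-solver
\[
\HH=\bigl[\I-(\I-c_2^{-1}\HH_0\A)^t\bigr]\A^{-1}.
\]
A multiplication by $\HH_0$ or $\A$ takes $O(1)$ passes on each level. So does a global sum, which is accumulated towards level $J$ and then sent back. A Laplace method with $k$ steps, run with this particular $\HH$, is therefore a multilevel method of length $Ck\log(1/\eta)$. Consequently,
\begin{equation}\label{E:LM}
\KM\le C\KL\log(1/\eta).
\end{equation}

\subsection{The information that enters a cube}\label{S:cut}

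Fix a multilevel method of length $k$ and a cube $Q$ of side $\ell\ge2$. Consider only right-hand sides that vanish on $Q_{\ell-1}$. We claim that \emph{the output on $Q_1$ is determined by at most $Ck^d$ numbers, each of which depends continuously on $f$.} The reason is that fine levels carry information slowly, while coarse levels have few vertices.

Define $j_1$ by $2^{j_1}\le\ell<2^{j_1+1}$, and let $j_0\ge0$ be the largest integer with $k(2^{j_0+1}-2)\le\ell-2$. Then $j_0<j_1$ and $2^{j_0}>\ell/(4k)$. We follow the passes in order and maintain a radius $r$ and a \emph{record} of numbers with this property:
\begin{quote}
the record determines the lists of all vertices of levels $0,\dots,j_1$ located in $Q_r$.
\end{quote}
At the start this holds with $r=\ell-1$ and the empty record. A pass on level $j$ is treated as follows.
\begin{enumerate}
\item If $j<j_0$, decrease $r$ by $2^{j+1}$. The vertices in the new cube receive numbers only from vertices whose lists were determined.
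\item If $j_0\le j\le j_1$, keep $r$ and record the numbers produced at the vertices of level $j$ in $Q_{r+2^{j+1}}\setminus Q_r$. There are at most $C(\ell/2^j)^{d-1}$ of them.
\item If $j=j_1+1$, keep $r$ and record the numbers produced at all vertices of level $j$ in $Q_{r+2^{j+1}}$. There are at most $C$ of them.
\item If $j>j_1+1$, do nothing, since the pass does not reach the levels $0,\dots,j_1$.
\end{enumerate}
The property is preserved in each case. The total decrease of $r$ is at most $k(2^{j_0+1}-2)\le\ell-2$, so $r\ge1$ at the end. The length of the record is at most
\begin{equation}\label{E:record}
Ck\sum_{j\ge j_0}(\ell/2^j)^{d-1}+Ck\le Ck^d .
\end{equation}
The positions of the recorded numbers do not depend on $f$, and each number is obtained from $f$ by composing continuous functions. This proves the claim.

\subsection{Comparison with local solutions}

Suppose that the method has tolerance $\delta$. Let $W\subset Z(Q_{\ell-1})$ be a subspace such that
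\begin{equation}\label{E:W}
E_Q(u)>\delta^2E(u)\qquad\mbox{for all }u\in W\setminus\{0\}.
\end{equation}
Assume that $\dim W$ exceeds the length of the record. The record for $f=\A_\sigma u$ is a continuous function of $u$ on the unit sphere of $W$. By the Borsuk--Ulam theorem, it takes the same value at some pair $u$, $-u$. The two outputs $\tilde u_+$, $\tilde u_-$ then agree on $Q_1$, and \eqref{E:tol} gives
\[
2E_Q(u)^{1/2}\le E_Q(u-\tilde u_+)^{1/2}+E_Q(u+\tilde u_-)^{1/2}\le2\delta E(u)^{1/2}.
\]
This contradicts \eqref{E:W}. Hence \eqref{E:W} implies
\begin{equation}\label{E:dim}
\dim W\le C\KM^d .
\end{equation}

It remains to pass from \eqref{E:pos} to \eqref{E:W}. Let $u$ belong to the subspace on which \eqref{E:pos} holds. If $Q^*\subset\N$, let $\alpha$ be the value of $u$ at a fixed point of $Q^*$; otherwise let $\alpha=0$. Put $\hat u=u-\alpha$ on $Q^*$ and $\hat u=0$ elsewhere. Then $\hat u\in Z(Q_{\ell-1})$ and $E_Q(\hat u)=E_Q(u)$, so the linear map $u\mapsto\hat u$ is injective.

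Every point of $Q^*\cap\N$ is joined to a zero of $\hat u$ by a lattice path in $Q^*$ with at most $dn$ edges. Therefore $|\hat u(x)|^2\le dnE_{Q^*}(u)$. By \eqref{E:equiv} and \eqref{E:pos}, for $u\neq0$,
\[
E(\hat u)\le4d^2\kappa n^{d+1}E_{Q^*}(u)<36\cdot54\,\kappa n^4E_Q(\hat u)<(50\sqrt\kappa\,n^2)^2E_Q(\hat u).
\]
If $\delta\le h^2/(50\sqrt\kappa)$, the functions $\hat u$ satisfy \eqref{E:W}, and so $\rho(Q)\le C\KM^d$. Cubes of side one have $\rho(Q)\le d$. Together with \eqref{E:LM}, this establishes our first result.

\begin{theorem}\label{T:lower}
In the setting of Section \ref{S:form}, let $1\le\sigma\le\kappa$, $0<\eta\le1/2$ and $0<\delta\le h^2/(50\sqrt\kappa)$. Then
\[
\KM\ge c\,\rho^{1/d},\qquad \KL\ge\frac{c\,\rho^{1/d}}{\log(1/\eta)} .
\]
\end{theorem}

\begin{remark}
A method of tolerance $1/2$ with continuous output functions can be restarted on the residual $O(\log(\kappa/h))$ times. So for such methods the same bounds hold at tolerance $1/2$, with the loss of a factor $\log(\kappa/h)$. For the problems of Section \ref{S:model} there is no loss at tolerance $1/3$.
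\end{remark}

\section{Nearly Optimal Iterative Methods}\label{S:upper}

The construction has three parts. We compress $\G=\A_\sigma^{-1}$ into blocks of rank about $\rho$. We apply the compressed matrix with about $\rho^{1/d}$ exchanges on sublattices. Finally, we carry out each exchange by Laplace solves. Throughout, $\nu\ge J$ is an integer that will be chosen at the end.

\subsection{Compression of the inverse}

We work with the dyadic cubes of $\{0,\dots,n-1\}^d$ and extend $\G$ by zero rows and columns. Let $q$ be such a cube, of side $\ell$. We first show that on a subspace of $Z(q^*)$ of codimension at most $r=C\rho\,\nu^{d+1}$,
\begin{equation}\label{E:decay}
\sum_{x\in q}u(x)^2\le dn^{d+1}2^{-\nu}E(u).
\end{equation}
If $\ell<2\nu$, impose $u=0$ on $q$. Otherwise let $t=\lfloor\ell/(2\nu)\rfloor$ and $X_i=q_{2ti}\subset q^*$ for $0\le i\le\nu$. Tile $\mathbb Z^d$ by cubes $\omega$ of side $t$. For $i<\nu$, at most $C\nu^d$ tiles meet $X_i$, and they satisfy $\omega^*\subset X_{i+1}$. Impose \eqref{E:neg} for each of them, which takes at most $\rho$ linear conditions per tile. A point lies in at most $3^d$ of the cubes $\omega^*$, so
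\[
E_{X_i}(u)\le\tfrac{3^d}{54}E_{X_{i+1}}(u)\le\tfrac12E_{X_{i+1}}(u).
\]
Thus $E_q(u)\le2^{-\nu}E(u)$. Requiring also that $u$ vanish at one point of $q$, and summing along lattice paths, gives \eqref{E:decay}.

If $f=0$ on $q^*$, then $\G f\in Z(q^*)$ and $E(\G f)\le n^2\|f\|^2$. By \eqref{E:decay}, the map $f\mapsto(\G f)|_q$ on such $f$ has at most $r$ singular values larger than $2n^32^{-\nu/2}$. Let $Y_q^0$ be the span of the corresponding left singular vectors. Let $Y_q$ be the sum of the restrictions to $q$ of the spaces $Y^0_{q'}$ over all dyadic $q'\supseteq q$. The elements of $Y_q$ are restrictions of functions in $Z(q)$, and so they are determined by their values on the outer layer of $q$. Hence
\begin{equation}\label{E:s}
\dim Y_q\le s_\ell:=\min\{(J+1)r,\ 2d\ell^{d-1}\}.
\end{equation}
Let the columns of $\U_q$ form an orthonormal basis of $Y_q$, extended by zero. If $\hat q$ is the parent of $q$, then the restriction of $\U_{\hat q}$ to $q$ equals $\U_q\mathbf R_q$ for a matrix with $\|\mathbf R_q\|\le1$.

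Write $q\sim q'$ if the dyadic cubes $q,q'$ have the same side, $q'\cap q^*=\emptyset$, and their parents are equal or adjacent (possibly at a corner). Each $q$ has at most $6^d$ such partners. Each pair of points at distance at least two lies in exactly one product $q\times q'$ with $q\sim q'$. Let $\G_0$ consist of the entries of $\G$ for the remaining pairs, and put
\[
\tilde\G=\G_0+\sum_{q\sim q'}\U_q\mathbf S_{qq'}\U_{q'}^T,\qquad
\mathbf S_{qq'}=\U_q^T\G\U_{q'},\qquad\|\mathbf S_{qq'}\|\le n^2 .
\]
Since $Y_q\supset Y_q^0$ and $\G$ is symmetric, the error in each block is at most $4n^32^{-\nu/2}$. Summing over the blocks gives
\begin{equation}\label{E:Gerr}
\|\G-\tilde\G\|\le n^C2^{-\nu/2}.
\end{equation}
The product $\tilde\G f$ is computed by the recursions
\begin{equation}\label{E:rec}
\xi_{\{x\}}=\U_{\{x\}}^Tf,\qquad
\xi_q=\sum_{\omega:\ \hat\omega=q}\mathbf R_\omega^T\xi_\omega,\qquad
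\zeta_q=\mathbf R_q\zeta_{\hat q}+\sum_{q'\sim q}\mathbf S_{qq'}\xi_{q'},
\end{equation}
with $\zeta=0$ for the largest cube. Then $\tilde\G f=\G_0f+\sum_x\U_{\{x\}}\zeta_{\{x\}}$.

\subsection{Evaluation by exchanges on sublattices}

Let every point of $\{0,\dots,n-1\}^d$ have a single memory. In a \emph{hop} on level $j<J$, every such point in $2^j\mathbb Z^d$ sends one number to each of its nearest neighbors in that sublattice. We count the hops needed for \eqref{E:rec}.

We use the off-line routing theorem \cite{AB}: on a $d$-dimensional array of side $p$, any fixed permutation can be routed in $Cp$ nearest-neighbor exchanges. By K\"onig's edge coloring theorem, a fixed set of messages with at most $b$ leaving and at most $b$ arriving at each point can then be routed in $Cbp$ exchanges.

A vector of length $s$ is \emph{stored} in a dyadic cube of side $\ell$ as follows. Let $p$ be the smaller of $\ell$ and the least power of two that is at least $s^{1/d}$. The entries are spread evenly over the $p^d$ points of $(\ell/p)\mathbb Z^d$ in the cube.

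Vectors of length at most $s$ stored in a cube, in its children or in its grandchildren all lie on one array of side $\min\{\ell,4p\}$. Each has at most $C(1+s\ell^{-d})$ entries per point. Hence a bounded number of transfers between such vectors takes
\begin{equation}\label{E:move}
Cp\,(1+s\ell^{-d})\le C\bigl(s^{1/d}+s\ell^{1-d}\bigr)
\end{equation}
hops, simultaneously in all dyadic cubes of side $\ell$. The same bound holds for translating the stored vectors from every cube to its partners.

Let $M(s,\ell)$ be the number of hops needed to multiply a stored vector by an arbitrary fixed $s\times s$ matrix, again in all cubes of side $\ell$ at once. After padding, $s$ is a power of $2^d$. If $s=1$, no hop is needed. If $\ell\le2$, we collect the vector at one point, multiply, and redistribute, in $Cs$ hops. Otherwise we split the matrix into $4^d$ square blocks of size $s/2^d$ and assign one block to each of the $4^d$ grandchildren. Each grandchild receives its part of the vector, multiplies, and returns the result. Thus
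\[
M(s,\ell)\le M(s/2^d,\ell/4)+C\bigl(s^{1/d}+s\ell^{1-d}\bigr).
\]
The quantity $s\ell^{-d/2}$ is invariant under this recursion and is at least $s\ell^{1-d}$. It follows that
\[
M(s,\ell)\le C\bigl(s^{1/d}+s\ell^{-d/2}\log2s\bigr).
\]
By \eqref{E:s} we have $s\le C\ell^{d-1}$. Then $s\ell^{-d/2}\le C$ for $d=2$, and $s\ell^{-d/2}\le Cs^{1/4}$ for $d=3$. In both cases $M(s,\ell)$ and \eqref{E:move} are at most $Cs^{1/d}$.

For each side $\ell$, the recursions \eqref{E:rec} need boundedly many products and transfers per cube. The term $\G_0f$ needs $O(1)$ hops. So $\tilde\G f$ is computed in
\begin{equation}\label{E:hops}
C\sum_{\ell=1,2,4,\dots,n}s_\ell^{1/d}\le CJ\,(J\rho\,\nu^{d+1})^{1/d}\le C\rho^{1/d}\nu^3
\end{equation}
hops. A multilevel method performs a hop with $O(1)$ passes on each level, by sending numbers from $(0,y)$ up to $(j,y)$, across, and down again. Hence \eqref{E:hops} also bounds the length of a multilevel method that computes $\tilde\G f$.

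\subsection{Exchanges by Laplace solves}

A Laplace method has no coarse grids. To send a number over a long distance we use the mechanism of \cite{GKrK}, applied to an artificial perfectly conducting inclusion.

Let each boundary point be represented by the nearest node of $\N$. Every message of a hop on level $j$ then goes from a node $x$ to a node $y$ within some cube $q\subset\N$ of side $t=2^j+1$. Each $q^*$ meets the tripled cubes of boundedly many other messages. So the messages split into $O(1)$ groups, in each of which the cubes $q^*$ are disjoint.

Fix one group. Let $X$ be the union of its cubes $q$, and let $V_X$ be the space of vectors supported in $X$. Let $\G_X$ be the inverse of the principal submatrix of $\A$ on $X$, extended by zero. It is block diagonal with blocks $\A_q^{-1}$, where $\A_q$ is the Dirichlet Laplace matrix of $q$.

First, for all $x,y\in q$,
\begin{equation}\label{E:green}
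\A_q^{-1}(x,y)\ge n^{-C}.
\end{equation}
Indeed, $\A_q^{-1}=\int_0^\infty e^{-\theta\A_q}\,d\theta$, and $e^{-\theta\A_q}$ has nonnegative entries. The eigenvectors of $\A_q$ are products of sines. The two lowest eigenvalues satisfy $\lambda_2-\lambda_1\ge c\lambda_1$ and $\lambda_1\le4d$, and the first normalized eigenvector satisfies $\phi\ge n^{-C}$. Hence
\[
e^{-\theta\A_q}(x,y)\ge e^{-\theta\lambda_1}\phi(x)\phi(y)-e^{-\theta\lambda_2}\ge n^{-C}
\]
for $\theta_0\le\theta\le2\theta_0$, where $\theta_0=C'\lambda_1^{-1}\log n$ with a large constant $C'$. This gives \eqref{E:green}. All messages of the group can therefore be delivered at once. We place each number as a source at its node $x$, apply $\G_X$, and divide the value at $y$ by $\A_q^{-1}(y,x)$.

Second, we approximate $\G_X$. Let $\B$ be the matrix of the form $\sum|\partial_iu(x)|^2$, taken over the edges with no endpoint in $X$. It plays the role of the stiffness matrix of the artificial inclusion. Clearly $0\le\B\le\A$, and $\B$ vanishes on $V_X$.

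The nodes of $q^*\setminus q$ span a frame of thickness $t-1$ around a hole of side $t+1$. These frames are uniformly Lipschitz after scaling. By the finite element extension theorem \cite{TW} and the Poincar\'e inequality, a finite element function on the frame extends into the hole with Dirichlet integral at most $C$ times that over the frame. The frames are disjoint. So for every $u$ there is $u'\in u+V_X$ with $(\A u',u')\le C(\B u,u)$. If $u$ is $\A$-orthogonal to $V_X$, it follows that
\[
(\A u,u)\le(\A u',u')\le C(\B u,u).
\]
Thus the $\A$-selfadjoint matrix $\T=\I-\A^{-1}\B$ is the identity on $V_X$, and its spectrum on the $\A$-orthogonal complement lies in $[0,1-c]$. Its powers converge geometrically to the $\A$-orthogonal projector onto $V_X$, which is $\G_X\A$.

For any $\eta$-solver $\HH$, $\nu$ Richardson iterations give a matrix $\hat\HH$ with $\|\I-\hat\HH\A\|_\A\le2^{-\nu}$. Put $\hat\T=\I-\hat\HH\B$. Then $\|\hat\T-\T\|_\A\le2^{-\nu}$ and $\|\hat\T^\nu-\T^\nu\|_\A\le C\nu2^{-\nu}$. Therefore
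\[
\|\hat\T^\nu\hat\HH-\G_X\|\le n^Ce^{-c\nu}.
\]
In view of \eqref{E:green}, a hop is carried out in $C\nu^2$ steps of a Laplace method. Each number arrives with an error of at most $n^Ce^{-c\nu}$ times the largest modulus sent in that hop.

Third, these errors are amplified only polynomially. Every number sent is a copy of an entry of $f$, $\xi_q$ or $\zeta_q$, or a partial sum of a product in \eqref{E:rec}. Changing it by one changes the result of the operation in progress by at most $n^C$. A change of a vector $\xi_q$ or $\zeta_q$ then propagates only through products of the contractions $\mathbf R^T$, at most one factor $\mathbf S$ on each path, and products of the contractions $\mathbf R$. Hence a unit change of one transmitted number, or of one entry of $f$, changes every later number and every output by at most $n^C$.

By \eqref{E:s} and the first expression in \eqref{E:hops}, at most $n^C$ numbers are sent in total. Let $\mu$ be the largest modulus sent in the perturbed computation. By linearity,
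\[
\mu\le n^C\|f\|+n^Ce^{-c\nu}\mu .
\]
If $\nu$ is at least a large multiple of $\log n$, then $\mu\le2n^C\|f\|$. With \eqref{E:Gerr}, the output satisfies $\|\tilde u-\G f\|\le n^Ce^{-c\nu}\|f\|$. Finally, \eqref{E:equiv} gives $\|f\|^2\le4d\kappa E(u)$ and
\[
E(\tilde u-u)^{1/2}\le4d\kappa\,n^Ce^{-c\nu}E(u)^{1/2}.
\]
The same estimate holds for the multilevel method, by \eqref{E:Gerr} alone. Taking $\nu$ to be a large multiple of $\log(\kappa n/\delta)$, we arrive at the following statement.

\begin{theorem}\label{T:upper}
In the setting of Section \ref{S:form}, let $1\le\sigma\le\kappa$, $0<\eta\le1/2$, $0<\delta<1$, and put $L=\log(\kappa/(h\delta))$. Then
\[
\KM\le C\rho^{1/d}L^3,\qquad \KL\le C\rho^{1/d}L^5 .
\]
The methods are linear and use no global sums. Their coefficients are precomputed from $\sigma$.
\end{theorem}

For $\delta\le h^2/(50\sqrt\kappa)$ we have $L\le C\log(1/\delta)$, so Theorems \ref{T:lower} and \ref{T:upper} give \eqref{E:main}.

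\section{Eigenvalue Estimates}\label{S:eig}

\subsection{General coefficients}\label{S:gen}

Let $Q$ be a cube of side $\ell$. A function in $Z(Q^*)$ that vanishes on $Q_1\setminus Q$ vanishes on $Q$. Hence
\begin{equation}\label{E:triv}
\rho(Q)\le C\min\{\ell,n\}^{d-1}.
\end{equation}

Better bounds come from a trace argument. Let $S_1,\dots,S_p$ be disjoint subsets of $Q^*$. Suppose that for each $i$ we have $E_Q\le\gamma E_{S_i}$ on a subspace of $Z(Q^*)$ of codimension at most $M$. Equip the space on which \eqref{E:pos} holds with the scalar product $E_{Q^*}$. The traces of the forms $E_{S_i}$ on this space add up to at most $\rho(Q)$. Each of them is at least $(\rho(Q)-M)/(54\gamma)$. Therefore
\begin{equation}\label{E:trace}
\rho(Q)\le2M\qquad\mbox{if }p\ge108\gamma .
\end{equation}

We apply this to shells $S=Q_{r+(2b+1)t}\setminus Q_r\subset Q^*$, where $r\ge0$ and $t\ge1$ are integers and $b$ is a large integer constant. Let $u\in Z(Q^*)$. Suppose that $v\in\mathbb R^\N$ equals $u$ on $Q_{r+1}$ and vanishes outside $Q_{r+(2b+1)t-1}$. Then $0=(\A_\sigma u,v)=E_{Q_r}(u)+E_S(u,v)$, and so
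\begin{equation}\label{E:cacc}
E_Q(u)\le E_S(u)^{1/2}E_S(v)^{1/2}.
\end{equation}
Let $\chi$ equal $1$ where $\dist(x,Q)\le r+bt$, equal $0$ where $\dist(x,Q)\ge r+(b+1)t$, and be linear in $\dist(x,Q)$ in between. Let $F$ be the set of points at which some $\partial_i\chi$ is nonzero. The product rule gives
\begin{equation}\label{E:prod}
E_S(\chi u)\le2E_S(u)+\frac2{t^2}\sum_{x\in F}\sum_{i=1}^dw_i(x)u(x)^2 .
\end{equation}
Tile $\mathbb Z^d$ by cubes of side $t$, and call a tile \emph{active} if it is within distance $t$ of $F$. There are at most $C(\ell/t)^{d-1}$ active tiles, and they lie in $S$ if $b$ is large. Require $u$ to have zero sum on each of them. The Poincar\'e inequality yields
\begin{equation}\label{E:poin}
\sum_{\omega\ \mathrm{active}}\ \sum_{x\in\omega}u(x)^2\le Ct^2E_S(u).
\end{equation}
By \eqref{E:cacc}--\eqref{E:poin}, $E_Q(u)\le\gamma E_S(u)$ with $\gamma=C\sqrt\kappa$.

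Now put $p=\lceil108\gamma\rceil$ and $t=\lfloor\ell/((2b+1)p)\rfloor$. If $t\ge1$, then $p$ disjoint shells fit into $Q^*$, and \eqref{E:trace} gives $\rho(Q)\le C(\ell/t)^{d-1}\le Cp^{d-1}$. If $t=0$, the same bound follows from \eqref{E:triv}. Using \eqref{E:triv} once more, we conclude that
\begin{equation}\label{E:rhok}
\rho\le C\min\{\sqrt\kappa,\,h^{-1}\}^{d-1}.
\end{equation}

\subsection{Closely spaced inclusions}\label{S:incl}

As in \cite{GKrK}, let $\sigma=1+1/\varepsilon_s$ in disjoint inclusions $\D^s\subset\Omega$, $s\in\{1,\dots,m\}$, and $\sigma=1$ elsewhere. The numbers $\varepsilon_s>0$ are arbitrary. Each $\D^s$ is a union of closed grid cells, and we use the same symbol for its set of nodes. We have
\[
E_X=E^0_X+\sum_s\varepsilon_s^{-1}E^s_X,
\]
where $E^0$ belongs to the coefficient $1$ and $E^s$ to the indicator function of $\D^s$. In place of separation we assume the following, for some integers $C_0,D\ge1$ and some $\tau\ge1$.
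\begin{enumerate}
\item[(a)] $\D^s$ has diameter at most $D$ and at least $D^d/C_0$ nodes.
\item[(b)] If $\omega$ is a cube of any side $t$ and a lattice function $u$ has zero sum on $\omega\cap\D^s$, then $\sum_{\omega\cap\D^s}u^2\le C_0t^2E^s_{\omega_{C_0t}}(u)$.
\item[(c)] There is $\psi_s\in\mathbb R^\N$ with $0\le\psi_s\le1$ and $E^0(\psi_s)\le\tau D^{d-2}$. It equals $1$ on $\D^s$, and it vanishes on the other inclusions and at distances larger than $D$ from $\D^s$.
\end{enumerate}
Conditions (a) and (b) say that the inclusions are regularly shaped and of comparable size. The gaps enter only through the scaled capacity $\tau$. In this subsection the constants, including $b$, may depend on $C_0$.

We show that the argument of Section \ref{S:gen} works with $\gamma=C\sqrt\tau$. Choose $b$ so large that all points within distance $(C_0+4)t$ of $F$ lie in $Q_{r+(2b+1)t-1}\setminus Q_{r+1}$. Keep the conditions that gave \eqref{E:poin}.

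Suppose first that $t\le D$. By (a), each active tile $\omega$ meets at most $C$ inclusions. Require also that $u$ have zero sum on each set $\omega\cap\D^s$. The number of conditions is still $C(\ell/t)^{d-1}$. We have $w_i(x)\le1+\varepsilon_s^{-1}$ for $x\in\D^s$, and $w_i(x)=1$ outside the inclusions. So \eqref{E:prod}, \eqref{E:poin} and (b) give $E_S(\chi u)\le CE_S(u)$.

Suppose next that $t>D$. Let $\mathcal I$ be the set of $s$ for which $\chi$ is not constant on $\D^s$. All nodes of these inclusions are within distance $D$ of $F$, so they lie in active tiles. Let $\bar u_s$ be the mean of $u$ over the nodes of $\D^s$, let $\chi_s$ be one value of $\chi$ on $\D^s$, and put
\[
v=\chi u-\sum_{s\in\mathcal I}\bar u_s(\chi-\chi_s)\psi_s .
\]
This function is admissible in \eqref{E:cacc}. If $s\notin\mathcal I$, then $v=\chi_su$ on $\D^s$, so $E^s_S(v)\le E^s_S(u)$. If $s\in\mathcal I$, then $v=\chi(u-\bar u_s)+\chi_s\bar u_s$ on $\D^s$. Condition (b), for a cube of side $D+1$ containing $\D^s$, then gives $E_S^s(v)\le CE_S^s(u)$.

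For the remaining part $E^0$, conditions (c) and (a) give
\[
E^0\bigl((\chi-\chi_s)\psi_s\bigr)\le C\tau D^dt^{-2},\qquad D^d\bar u_s^2\le C_0\sum_{x\in\D^s}u(x)^2 .
\]
The supports of the $\psi_s$, enlarged by one, have bounded overlap by (a). So \eqref{E:poin} and the product rule yield $E_S^0(v)\le C\tau E_S(u)$. Altogether $E_S(v)\le C\tau E_S(u)$.

In both cases \eqref{E:cacc} gives $E_Q(u)\le C\sqrt\tau\,E_S(u)$. The last paragraph of Section \ref{S:gen} now shows that
\begin{equation}\label{E:rhot}
\rho\le C\tau^{(d-1)/2},
\end{equation}
independently of $m$ and of the $\varepsilon_s$.

\section{Model Problems}\label{S:model}

We show that \eqref{E:rhok} and \eqref{E:rhot} are attained, and that the resulting lower bounds hold at a fixed tolerance. Let $\beta\ge4$ be a large integer constant, $a$ a multiple of $\beta$, and $\ell\le n/5$ a multiple of $2a$. Consider the parallel bars
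\[
\Pi_s=[a,a+4\ell]\times\prod_{i=2}^d[(2s_i-1)a,\ 2s_ia-1],\qquad s\in\{1,\dots,\ell/(2a)\}^{d-1}.
\]
Let $\sigma=1$ outside the bars. Inside them let $\sigma=\sigma(x_1)\ge1$ be constant on cells and $a$-periodic, with harmonic mean $\bar\sigma$. Take
\[
Q=\{a+\ell+1,\dots,a+2\ell\}\times\{0,\dots,\ell-1\}^{d-1}.
\]
All bars pass through $Q$, and their ends lie outside $Q^*$.

Write $\A_\sigma=\B_1+\B_2$, where $\B_1$ is assembled over the bars and $\B_2$ over the rest of $\Omega$. Let $\varphi(x_1)=\int_a^{x_1}\bar\sigma/\sigma$ along the bars, continued by constants beyond their ends. Then $0\le\varphi\le4\ell$. For real numbers $z=(z_s)$ define the nodal vectors
\[
v(x)=\sum_sz_s\,\varphi(x_1)\max\Bigl\{0,\ 1-\frac\beta a\dist(x,\Pi_s)\Bigr\},\qquad u=\A_\sigma^{-1}\B_1v .
\]
The flux $\sigma\nabla v=z_s\bar\sigma e_1$ is constant in $\Pi_s$. Hence $\B_1v$ is supported on the ends of the bars, and $u\in Z(Q^*)$. Put
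\[
\mathcal E=(\B_1v,v)=4\ell(a-1)^{d-1}\bar\sigma\|z\|^2 .
\]
Since $\B_1,\B_2\le\A_\sigma$ and $v-u=\A_\sigma^{-1}\B_2v$, we have $E(u)\le\mathcal E$ and $E(v-u)\le(\B_2v,v)$. By periodicity, $E_Q(v)\ge\mathcal E/4$.

Outside the bars, $v$ lives in disjoint collars of width $a/\beta$. The part of a collar alongside its bar contains at most $Ca^{d-1}/\beta$ lattice lines parallel to $e_1$. On each line $\sum|\partial_1\varphi|^2\le4\ell\bar\sigma$. The whole collar has at most $C\ell a^{d-1}/\beta$ nodes, and the cut-off has slope $\beta/a$. Thus
\[
(\B_2v,v)\le C\Bigl(\frac1\beta+\frac{\beta\ell^2}{a^2\bar\sigma}\Bigr)\mathcal E .
\]
We fix $\beta$ large and then $c_0$ small, so that the right side is at most $\mathcal E/64$ whenever $\ell\le c_0a\sqrt{\bar\sigma}$. For such $\ell$ and $z\ne0$,
\[
E_Q(u)\ge\Bigl(\frac12-\frac18\Bigr)^2\mathcal E>\frac19E(u).
\]
The functions $u$ therefore form a space of dimension $(\ell/2a)^{d-1}$ that satisfies \eqref{E:pos}, and also \eqref{E:W} for every $\delta\le1/3$. By \eqref{E:dim},
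\begin{equation}\label{E:bars}
\rho\ge\Bigl(\frac\ell{2a}\Bigr)^{d-1},\qquad \KM\ge c\Bigl(\frac\ell a\Bigr)^{(d-1)/d}
\qquad\mbox{if }\ \ell\le\min\{c_0a\sqrt{\bar\sigma},\ n/5\}.
\end{equation}

For the first model problem, take $a=\beta$ and $\sigma=\kappa$ in the bars. The largest admissible $\ell$ is comparable to $\min\{\sqrt\kappa,n\}$, unless this minimum is bounded, in which case the lower bounds below are trivial. Combining \eqref{E:bars}, \eqref{E:LM}, \eqref{E:rhok} and Theorem \ref{T:upper} gives the worst case.

\begin{theorem}\label{T:worst}
In the setting of Section \ref{S:form}, let $0<\delta\le1/3$, $0<\eta\le1/2$, $L=\log(\kappa/(h\delta))$ and
\[
\mu=\min\{\sqrt\kappa,\,h^{-1}\}^{(d-1)/d}.
\]
Then
\[
c\mu\le\max_{1\le\sigma\le\kappa}\KM\le C\mu L^3,\qquad
\frac{c\mu}{\log(1/\eta)}\le\max_{1\le\sigma\le\kappa}\KL\le C\mu L^5 .
\]
The lower bounds hold already for two-valued coefficients with parallel rectangular inclusions.
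\end{theorem}

\begin{remark}
In three dimensions the W-cycle is not robust either. Allow $k2^j$ passes on level $j$. In Section \ref{S:cut} we can then choose $j_0$ with $4^{j_0}\ge c\ell/k$, and \eqref{E:record} becomes $Ck\ell^22^{-j_0}\le C(k\ell)^{3/2}$. The first model problem has $\dim W\ge c\ell^2$. So tolerance $1/3$ requires $k\ge c\min\{\sqrt\kappa,h^{-1}\}^{1/3}$.
\end{remark}

For the second model problem, let $\kappa\ge a$. In each period of a bar, let $\sigma=\kappa$ on the first $a-1$ layers of cells and $\sigma=1$ on the last one. The inclusions are then equal squares or cubes of side $a-1$, arranged in chains with gaps of one cell. They satisfy (a) and (b) with $D=a$ and an absolute $C_0$. They satisfy (c) with $\tau=2da$, the function $\psi_s$ being the indicator of the nodes of $\D^s$. Moreover $\bar\sigma\ge a/2$. If $a$ is large and $n\ge a^{3/2}$, we can take $\ell\ge ca^{3/2}$ in \eqref{E:bars}. Together with \eqref{E:LM}, \eqref{E:rhot} and Theorem \ref{T:upper}, this proves the last result.

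\begin{theorem}\label{T:dense}
In the setting of Section \ref{S:form}, let $0<\delta\le1/3$ and $0<\eta\le1/2$. If the inclusions satisfy \textup{(a)--(c)} and $\kappa=1+\max_s\varepsilon_s^{-1}$, then
\[
\KL\le C\tau^{(d-1)/(2d)}\log^5\frac\kappa{h\delta},
\]
where $C$ depends only on $C_0$. Conversely, let $a$ be a sufficiently large multiple of $\beta$, $\kappa\ge a$ and $h\le a^{-3/2}$. Then there is an array of equal squares or cubes of side $(a-1)h$ and conductivity $\kappa$, with gaps at least $h$, that satisfies \textup{(a)--(c)} with $\tau=2da$ and for which
\[
\KM\ge c\,\tau^{(d-1)/(2d)},\qquad \KL\ge\frac{c\,\tau^{(d-1)/(2d)}}{\log(1/\eta)} .
\]
\end{theorem}

\begin{remark}\label{R:balls}
Consider Euclidean balls of radius $R\ge2$ whose distances from each other and from $\Gamma$ are at least $g$, where $1\le g\le R$ in units of $h$. Let $\D^s$ be the union of the cells contained in the $s$th ball. Condition (a) holds with $D=\lceil2R\rceil$. For (b) with $t\le cR$ and $\omega$ near the sphere, slide $\omega\cap\D^s$ a distance $Ct$ along the axis closest to the inward normal. It stays in $\D^s$ and ends in a cube contained in $\D^s$, where the usual Poincar\'e inequality applies. Larger $t$ follow by chaining boundedly many such cubes.

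For (c), let $d_s$ be the Euclidean distance to the $s$th ball. Let $d'$ be the distance to the union of the other balls, the exterior of $\Omega$ and the set $\{d_s\ge R\}$. Take $\psi_s=d'/(d_s+d')$, so that $|\partial_i\psi_s|\le1/(d_s+d')$. For each of the boundedly many gaps, use coordinates $(x',x_d)$ centered in it. The corresponding sum of distances is at least $c(g+|x_d|+|x'|^2/R)$ for $|x|\le CR$. Summation gives the classical orders \cite{Ke}
\[
\tau\le C\sqrt{R/g}\quad(d=2),\qquad\tau\le C\log(2R/g)\quad(d=3).
\]
Hence $\KL\le C(R/g)^{1/8}L^5$ for equal discs, and $\KL\le CL^{16/3}$ for equal balls in three dimensions, whatever their number and conductivities.
\end{remark}

\section{Conclusions}\label{S:concl}

For problem \eqref{E:pde} on a uniform grid, and at polynomially small tolerance, the number of inexact Laplace solves that a coefficient requires is the $d$th root of its channel number, up to logarithms. The same quantity governs local multilevel methods on the dyadic grids. For polylogarithmic step counts, a bound on the channel number is thus the necessary and sufficient replacement for the separation assumption of \cite{GKrK}. Closely spaced squares and cubes can violate this bound, while closely spaced equal balls in three dimensions cannot. In the worst case the exponent of the contrast is $1/4$ in two dimensions and $1/3$ in three.

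The methods of Section \ref{S:upper} serve to show that the lower bounds are sharp. They rely on a precomputed compression of $\A_\sigma^{-1}$ and are not proposed as practical solvers. Their step counts contain powers of $\log(1/h)$, which we have not optimized, so for fixed $\kappa$ and $h\to0$ the conjugate gradient bound is smaller. The lower bound for $\KL$ holds for every solver accuracy $\eta>0$, but says nothing about methods that need exact solves in exact arithmetic. We leave open whether the optimal exponents can be reached with no dependence on $h$, or with an inexpensive set-up.

\end{document}
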